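# Sharp Sard Theorems and the Inverse Problem for Cone-Constrained Singular Values

Claude

*Autonomous unpublished manuscript*

We study how large the set $\Sigma(A,P,Q)$ of singular values of a matrix $A$ relative to arbitrary closed convex cones $P,Q$ can be. The answer involves an explicit dyadic functional $\mathfrak m_d$. We show that its finiteness characterizes the sets of critical values of functions on $\mathbb R^d$ that have a Lipschitz gradient and are constant outside a ball. For $n\ge3$, a nonempty compact set is the cone spectrum of a symmetric matrix of order $n$ exactly when its value of $\mathfrak m_{n-2}$ is finite. Every nonempty compact set of reals is of the form $\Sigma(A,P,Q)$ with $A$ of size $m\times n$ if and only if $\min\{m,n\}\ge5$. For each nonzero matrix, we determine from its size and classical singular values the largest Hausdorff dimension of $\Sigma(A,P,Q)$, and whether this set can contain an interval. In cone-constrained Principal Component Analysis, whatever the cone, at most two stationary values exceed the second singular value, and those exceeding the fourth form a null set.

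*Keywords:* Convex cone, cone-constrained singular value, cone spectrum, Sard theorem, inverse problem, critical angle.

*2020 Mathematics Subject Classification:* 15A18, 15A29, 26B35, 52A20, 90C33.

## 1. Introduction

A real matrix has finitely many singular values. This ceases to be true when the singular vectors are required to lie in convex cones, and our aim is to find out what replaces finiteness.

We write $\mathbb S_n$ for the unit sphere of $\mathbb R^n$, $\mathbb M_{m,n}$ for the real matrices of size $m\times n$, and $\mathcal C_n$ for the nonzero closed convex cones in $\mathbb R^n$. The dual of a cone $K$ is $K^*$. Let $A\in\mathbb M_{m,n}$, $P\in\mathcal C_m$ and $Q\in\mathcal C_n$. Following Seeger and Sossa [13], $(u,v,\sigma)\in\mathbb S_m\times\mathbb S_n\times\mathbb R$ is a *singular triplet* of $A$ relative to $(P,Q)$ if

$$P\ni u\perp(Av-\sigma u)\in P^*,\qquad Q\ni v\perp(A^\top u-\sigma v)\in Q^*. \tag{1}$$

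The numbers $\sigma$ obtained in this way form a nonempty compact set $\Sigma(A,P,Q)$, which is equal to $\Sigma(A^\top,Q,P)$.

The analogous object for a square matrix $E$ is the *cone spectrum* $\mathrm{Sp}(E,K)$ of [10]. It consists of the reals $\lambda$ such that $K\ni x\perp(Ex-\lambda x)\in K^*$ for some $x\ne0$. As noted in [13, Proposition 2.5],

$$\Sigma(A,P,Q)\subseteq \mathrm{Sp}(E_A,P\times Q),\qquad E_A=\begin{bmatrix}0&A\\A^\top&0\end{bmatrix}. \tag{2}$$

The set $\Sigma(A,P,Q)$ is finite for polyhedral cones [13, Theorem 2.2]. Nishijima [7] has recently proved the same for cones definable in a common o-minimal structure. For general cones, the information we know of consists of examples. Infinite spectra are built in [11, Theorem 6] and [13, Proposition 2.11], and Iusem and Seeger [5] exhibit a cone in $\mathbb R^3$ with uncountably many critical angles. Quittner [8] obtains a cone spectrum containing an interval, but for a nonsymmetric matrix. These examples do not say which compact sets can occur, nor whether a Sard theorem holds for (1).

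### 1.1. Thin sets

A *dyadic interval* is an interval $J=[i2^{-k},(i+1)2^{-k})$ with $i\in\mathbb Z$ and $k\ge0$. We call $k$ its level and write $|J|$ for its length. "Null" refers to Lebesgue measure.

**Definition 1.1.** For a nonempty compact set $S\subset\mathbb R$ and an integer $d\ge1$, let

$$\mathfrak m_d(S)=\sup_\nu\ \sum_{J:\ \nu(J)>0}|J|^{1/2}\,\nu(J)^{1-1/d}, \tag{3}$$

where $J$ runs over the dyadic intervals and $\nu$ over the Borel probability measures on $S$. A bounded set is *$d$-thin* if it is empty or if $\mathfrak m_d$ is finite on its closure. A set is *$0$-thin* if it is finite.

The form of (3) is modelled on the majorizing measure functionals of Fernique and Talagrand, cf. [15].

**Proposition 1.2.** *Subsets and finite unions of $d$-thin sets are $d$-thin, and a $d$-thin set is $(d+1)$-thin. Moreover:*

(a) *A compact set $S$ is $1$-thin if and only if $\sum_{J\cap S\ne\emptyset}|J|^{1/2}<\infty$. Its Hausdorff dimension is then at most $1/2$.*

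(b) *Every $2$-thin set is null.*

(c) *Every bounded set is $3$-thin.*

**Proof.** On $[0,1]$, the function $t^{1-1/d}$ is subadditive in $t$ and nonincreasing in $d$. This gives the first sentence. For (a), take a measure charging every dyadic interval that meets $S$. For (b), suppose that a compact set $S$ has measure $\ell>0$, and let $\nu$ be normalized Lebesgue measure on $S$. Then $(|J|\nu(J))^{1/2}\ge \ell^{1/2}\nu(J)$, so every level contributes at least $\ell^{1/2}$ to (3). Finally, if $S$ meets $N_k$ intervals of level $k$, then Hölder's inequality gives

$$\mathfrak m_d(S)\le\sum_{k\ge0}2^{-k/2}N_k^{1/d}. \tag{4}$$

Since $N_k=O(2^k)$, part (c) follows. □

**Example 1.3.** Let $N$ be a set of positive integers with infinite complement, and let $n_k=\mathrm{card}(N\cap[1,k])$. Let $T_N$ be the set of sums $\sum_{j\in N}\varepsilon_j2^{-j}$ with $\varepsilon_j\in\{0,1\}$. The coin-tossing measure gives equality in (4), so

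$$\mathfrak m_d(T_N)=\sum_{k\ge0}2^{\,n_k/d-k/2}.$$

The Hausdorff dimension of $T_N$ is $\liminf n_k/k$, cf. [2, Chapter 1]. Three choices of $N$ are of interest.

(i) The even non-squares and the odd non-squares give two $1$-thin sets of dimension $1/2$. Their sum corresponds to all the non-squares. It is $2$-thin and has dimension $1$.

(ii) The multiples of $3$ give a $1$-thin set, and the other positive integers give a $2$-thin set. The sum of these two sets is $[0,1]$.

(iii) The integers that are not powers of $2$ give a null set that is not $2$-thin. □

### 1.2. Main results and related work

We prove three theorems.

* **Critical values** (Theorem 2.1). For $d\ge1$, the nonempty compact $d$-thin sets are exactly the sets of critical values of functions on $\mathbb R^d$ that have a Lipschitz gradient and are constant outside a ball.
* **A given matrix** (Theorem 3.4). The classical singular values of a nonzero matrix cut the relevant part of the line into windows, each with an explicit index $d$. In a window, $\Sigma(A,P,Q)$ is a countable union of $d$-thin sets. Conversely, each compact $d$-thin subset of the window is covered by finitely many sets $\Sigma(A,P,Q)$. The converse excludes the positive window of $3\times3$ matrices of rank one.
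* **The inverse problem** (Theorem 4.2 and Corollary 4.3). For $n\ge3$, the cone spectra of symmetric matrices of order $n$ are exactly the nonempty compact $(n-2)$-thin sets. Every nonempty compact set occurs as $\Sigma(A,P,Q)$ in size $m\times n$ if and only if $\min\{m,n\}\ge5$.

For $\min\{m,n\}\le4$ we do not list all the sets $\Sigma(A,P,Q)$. In these sizes we obtain an exact list only for square matrices of order $3$ or $4$ and sets of negative numbers.

That an interval of critical values can occur at low smoothness goes back to Whitney [16]. Kuiper [6] found that the lengths of the double normals of a convex body form a null set in $\mathbb R^3$ and may fill an interval in $\mathbb R^4$. Our thresholds are conic relatives of his. Critical values of distance functions are studied by Fu [4] and by Rataj and Zajíček [9].

Bates and Norton [1] characterize the sets of critical values of smooth functions of one variable by a summability condition on their gaps. In several variables, their results and the entropy bounds of Yomdin [17] identify the critical exponent. The new content of Theorem 2.1 is the borderline case $d=2$, for which we know of no earlier necessary and sufficient condition. By Example 1.3(iii), being null is not enough.

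## 2. General theory of thin sets

**Theorem 2.1.** *Let $d\ge1$ and let $S\subset\mathbb R$ be nonempty and compact. The following are equivalent:*

(a) *$S$ is $d$-thin.*

(b) *There are a bounded set $X\subset\mathbb R^d$, a constant $L$ and a surjection $f:X\to S$ such that $|f(x)-f(y)|\le L\|x-y\|^2$ for all $x,y\in X$.*

(c) *$S$ is the set of critical values of a function $F:\mathbb R^d\to\mathbb R$ that has a Lipschitz gradient and is constant outside a ball.*

**Proof.** To get (b) from (c), restrict $F$ to its critical points in a large closed ball.

In the other two implications, $r_J=|J|^{1/2}$, and $J',J''$ are the two halves of $J$. We call $J$ *occupied* if it meets $S$.

*Proof of* (b) ⇒ (a). Extending $f$ by continuity, we may take $X$ compact. Whitney's extension theorem [14, Chapter VI, Theorem 4] provides $F:\mathbb R^d\to\mathbb R$ with bounded Lipschitz gradient such that $F=f$ and $\nabla F=0$ on $X$. After a dilation of $\mathbb R^d$, the Lipschitz constant of $\nabla F$ is at most $1$. Hence $\|\nabla F\|\le D$, where $D(x)=\mathrm{dist}(x,X)$.

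For an occupied interval $J$ with midpoint $c_J$, put

$$g_J=\max\Big\{\frac{D}{r_J},\frac{|F-c_J|}{r_J^2}\Big\},\qquad U_J=\{g_J<3\},\qquad V_J=\{g_J<4\}.$$

Let $\mu_J$ be the volume of $U_J$. We use two properties of these sets.

* $U_J$ contains the ball of radius $r_J$ around any $x\in X$ with $f(x)\in J$. Hence $\mu_J\ge \omega_d r_J^d$, where $\omega_d$ is the volume of the unit ball.
* If $I$ is an occupied half of $J$, then $V_I\subseteq U_J$, because $4/\sqrt2<3$ and $4/2+1/4<3$. By iteration, $V_I\subseteq U_J$ for all occupied $I\subsetneq J$.

The function $\varphi_I=\min\{1,\max\{0,4-g_I\}\}$ is Lipschitz, has compact support, and equals $1$ on $U_I$. Its gradient vanishes almost everywhere outside $\{3<g_I<4\}$. On that set we have $\|\nabla\varphi_I\|\le D/r_I^2$ almost everywhere. Indeed, where the first term of $g_I$ is the larger, $D>3r_I$ and the gradient is at most $1/r_I$. Where the second is the larger, we use $\|\nabla F\|\le D$. The Sobolev inequality $\|\varphi\|_{L^{d/(d-1)}}\le\|\nabla\varphi\|_{L^1}$ therefore gives

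$$r_I\,\mu_I^{1-1/d}\le\int_{V_I}\frac{D}{r_I}\,dx. \tag{5}$$

A point $x$ belongs to at most $8$ sets $V_I$ of each level, and only at levels where $D(x)/r_I<4$. These ratios form a geometric progression with sum less than $14$. Summing (5) over the occupied intervals $I\subsetneq J$ thus gives at most $112\,\mu_J$. The term $I=J$ is at most $\omega_d^{-1/d}\mu_J$. Consequently,

$$M_J:=\sum_{I\subseteq J,\ I\text{ occupied}}r_I\,\mu_I^{1-1/d}\le C\mu_J<\infty,$$

with $C$ depending only on $d$. Set $M_J=0$ if $J$ is not occupied. For occupied $J$ we get

$$M_J-M_{J'}-M_{J''}=r_J\mu_J^{1-1/d}\ge r_J(M_J/C)^{1-1/d}.$$

Put $\rho_J=M_J^{1/d}$. Since $a^d-b^d\le d\,a^{d-1}(a-b)$ for $a\ge b\ge0$, there is $c>0$, depending only on $d$, such that

$$\rho_J\ge c\,r_J+(\rho_{J'}^d+\rho_{J''}^d)^{1/d}\qquad\text{for all occupied }J. \tag{6}$$

Let $\nu$ be a probability measure on $S$, and fix $k$. We claim that, whenever $\nu(J)>0$ and $J$ has level at most $k$,

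$$c\sum_{I\subseteq J,\ |I|\ge2^{-k},\ \nu(I)>0}r_I\,\nu(I)^{1-1/d}\le\rho_J\,\nu(J)^{1-1/d}.$$

At level $k$ this follows from (6). It passes from the halves of $J$ to $J$ by Hölder's inequality and (6). Letting $k\to\infty$ and summing over the finitely many occupied intervals of level $0$ proves (a).

*Proof of* (a) ⇒ (c). For occupied $J$, let $R_J$ be the supremum in (3) taken over the measures on $S\cap J$, with the sum restricted to subintervals of $J$. Put $R_J=0$ otherwise. Then $R_J\le\mathfrak m_d(S)$. Mixing nearly optimal measures on $J'$ and $J''$, with weights proportional to $R_{J'}^d$ and $R_{J''}^d$, gives

$$R_J\ge r_J+(R_{J'}^d+R_{J''}^d)^{1/d}\qquad\text{for all occupied }J. \tag{7}$$

We assign to each occupied $J$ a closed rectangular box $B_J\subset\mathbb R^d$ of volume $(8R_J)^d$. At level $0$ we take cubes at mutual distance greater than $8$.

Suppose $B_J$ is given, and let $b\ge8R_J$ be the length of its longest side. At the two ends of that side, cut off slices of thickness $b(R_{J'}/R_J)^d$ and $b(R_{J''}/R_J)^d$. These are $B_{J'}$ and $B_{J''}$; an unoccupied half receives no box. By (7), the distance between the slices is at least

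$$b\big[1-(1-r_J/R_J)^d\big]\ge b\,r_J/R_J\ge8r_J.$$

Let $N_J$ be the closed $4r_J$-neighbourhood of $B_J$. If $I$ and $J$ are disjoint, then so are $N_I$ and $N_J$. If $I\subsetneq J$, then $N_I$ lies within distance $3r_J$ of $B_J$. It follows that the shells

$$Z_J=\{x:3r_J<\mathrm{dist}(x,B_J)<4r_J\}$$

are pairwise disjoint.

Fix a smooth function $\chi$ that equals $1$ on $(-\infty,9]$, equals $0$ on $[16,\infty)$, and has negative derivative in between. Let $\psi_J(x)=\chi(\mathrm{dist}(x,B_J)^2/r_J^2)$. The squared distance to a convex set has a $2$-Lipschitz gradient. Hence $\nabla\psi_J$ is of size $O(r_J^{-1})$, has Lipschitz constant $O(r_J^{-2})$, and is nonzero exactly on $Z_J$.

Choose $t_*\in S$ and points $t_J\in S\cap J$. Let $\hat t_J$ be the point chosen for the parent of $J$, with $\hat t_J=t_*$ at level $0$. Define

$$F=t_*+\sum_{J\text{ occupied}}(t_J-\hat t_J)\,\psi_J.$$

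We have $|t_J-\hat t_J|=O(r_J^2)$, and terms of the same level have disjoint supports. So the series and its gradient converge uniformly. The gradients of the terms have a common Lipschitz constant and vanish outside disjoint shells. Hence $\nabla F$ is Lipschitz. Clearly $F=t_*$ outside a ball.

A point of $Z_J$ is critical only if $t_J=\hat t_J$, and then $F=t_J\in S$ there. At a point outside all shells, the intervals with $\psi_J=1$ form a chain and the other $\psi_J$ vanish. The value of $F$ is then $t_*$, some $t_J$, or a limit of points $t_J$, so it lies in $S$.

Conversely, let $t\in S$. The boxes $B_J$ with $t\in J$ are nested and have a common point $x$. This point is in no shell, so $\nabla F(x)=0$, and $F(x)=\lim t_J=t$. □

A set is *$d$-rectifiable* if it is a Lipschitz image of a bounded subset of $\mathbb R^d$; for $d=0$ we mean a finite set. This class contains the compact $C^1$ manifolds of dimension $d$. It is stable under finite unions, and dimensions add under products.

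**Corollary 2.2.** *Let $S\subset\mathbb R$, let $\Omega$ be $d$-rectifiable, and let $\omega:S\to\Omega$ satisfy $|t-t'|\le C\|\omega(t)-\omega(t')\|^2$. Then $S$ is $d$-thin. Also, Lipschitz images of $d$-thin sets are $d$-thin.*

**Proof.** The map $\omega$ is injective, which settles the case $d=0$. For $d\ge1$, choose a preimage in $\mathbb R^d$ of each $\omega(t)$ and pass to closures. This gives condition (b) of Theorem 2.1. That condition is preserved by composition with a Lipschitz function. □

## 3. The spectra of a given matrix

### 3.1. Cone spectra of symmetric matrices

Let $E$ be symmetric, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Suppose that $x\perp Ex-\lambda x$ and $x'\perp Ex'-\lambda'x'$. Expanding the quadratic form gives

$$2\langle x',Ex-\lambda x\rangle=\langle x-x',(\lambda I-E)(x-x')\rangle-(\lambda-\lambda')\|x'\|^2. \tag{8}$$

If $x$ and $x'$ are eigenvectors relative to the same cone, the left-hand side is nonnegative.

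**Theorem 3.1.** *Let $1\le k\le n-1$.*

(a) *For every $K\in\mathcal C_n$, the set $\mathrm{Sp}(E,K)\cap(-\infty,\lambda_{k+1}]$ is $(k-1)$-thin. At most two elements of $\mathrm{Sp}(E,K)$ are smaller than $\lambda_2$.*

(b) *Every compact $(k-1)$-thin set $S\subset(\lambda_k,\lambda_n)$ is covered by finitely many sets $\mathrm{Sp}(E,K)$.*

**Proof.** Let $V$ be the span of the first $k$ vectors of an orthonormal eigenbasis, and let $\Pi$ be the orthogonal projection onto $V$.

(a) A $K$-eigenvector $x$ with eigenvalue $\lambda<\lambda_{k+1}$ has $\Pi x\ne0$. Normalize it so that $\|\Pi x\|=1$; then $\|x\|\ge1$. For two such eigenvalues $\lambda'\le\lambda$, identity (8) gives

$$\lambda-\lambda'\le\langle x-x',(\lambda I-E)(x-x')\rangle\le(\lambda_{k+1}-\lambda_1)\|\Pi x-\Pi x'\|^2.$$

The unit sphere of $V$ is $(k-1)$-rectifiable, so Corollary 2.2 applies. For $k=1$ this sphere has two points.

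(b) Let $\eta>0$. We can split $S$ into finitely many parts, and attach to each $\lambda$ a unit vector $\theta_\lambda\in V$, so that within each part

$$|\lambda-\lambda'|\le\eta\,\|\theta_\lambda-\theta_{\lambda'}\|^2. \tag{65}$$

For $k=1$ the parts are singletons. For $k\ge2$, dilate the set $X$ of Theorem 2.1(b) until $L\le\eta$. Cut it into pieces of diameter less than $1$, and translate each piece into the unit ball of $\mathbb R^{k-1}$. Then lift the pieces to the sphere by $z\mapsto(z,\sqrt{1-\|z\|^2})$, which does not decrease distances.

Let $e$ be the last vector of the eigenbasis, and set

$$x_\lambda=e+\tau_\lambda\theta_\lambda,\qquad \tau_\lambda=\Big(\frac{\lambda_n-\lambda}{\langle\theta_\lambda,(\lambda I-E)\theta_\lambda\rangle}\Big)^{1/2}.$$

Then $x_\lambda\perp Ex_\lambda-\lambda x_\lambda$. By compactness, $\lambda-\lambda_k\ge\delta$ and $\tau_-\le\tau_\lambda\le\tau_+$, with positive constants independent of $\eta$. The difference $x_\lambda-x_{\lambda'}$ lies in $V$ and has squared norm at least $\tau_-^2\|\theta_\lambda-\theta_{\lambda'}\|^2$. Within one part, (8) therefore gives

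$$2\langle x_{\lambda'},Ex_\lambda-\lambda x_\lambda\rangle\ge\big[\delta\tau_-^2-\eta(1+\tau_+^2)\big]\|\theta_\lambda-\theta_{\lambda'}\|^2.$$

This is nonnegative when $\eta$ is small. The part is then contained in $\mathrm{Sp}(E,K)$, where $K$ is the closed convex cone generated by its vectors $x_\lambda$. □

For a unit vector $e$, put

$$\Gamma(e,K)=\{\langle e,v\rangle:\ v\in K,\ \|v\|=1,\ e-\langle e,v\rangle v\in K^*\}.$$

Take $E=ee^\top$ and $k=n-1$ in the above proof, and note that $\langle e,x_\lambda\rangle>0$. Applying the result to the squares of the elements of a set, we obtain the following fact.

(∗) *In a space of dimension $p\ge2$, every compact $(p-2)$-thin subset of $(0,1)$ is covered by finitely many sets $\Gamma(e,K)$.*

### 3.2. Singular vectors on the boundary

The next lemma is the standard parametrization of the normal bundle of a cone.

**Lemma 3.2.** *Let $n\ge2$ and $K\in\mathcal C_n$. The set*

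$$\mathcal N(K)=\{(v,\nu)\in\mathbb S_n\times\mathbb S_n:\ K\ni v\perp\nu\in K^*\}$$

*is $(n-2)$-rectifiable, and so is $\partial K\cap\mathbb S_n$.*

**Proof.** Let $\Pi_K$ be the metric projection onto $K$. If $(v,\nu)\in\mathcal N(K)$ and $y=v-\nu$, then Moreau's decomposition gives $v=\Pi_Ky$ and $\nu=\Pi_Ky-y$. So $\mathcal N(K)$ is a Lipschitz image of

$$Y=\{y:\|\Pi_Ky\|^2=1,\ \|y\|^2=2\}.$$

The two defining functions are $C^1$. Their gradients $2\Pi_Ky$ and $2y$ are linearly independent on $Y$. Hence $Y$ is empty or a compact $C^1$ manifold of dimension $n-2$. Finally, every $v\in\partial K\cap\mathbb S_n$ occurs in some pair of $\mathcal N(K)$. □

From now on, $s_1\ge\dots\ge s_r>0$ are the nonzero classical singular values of $A$, and $s_{r+1}=0$. Applying (8) to $E_A$, we see that any two singular triplets relative to $(P,Q)$ satisfy

$$|\sigma-\sigma'|\le s_1\big(\|u-u'\|^2+\|v-v'\|^2\big). \tag{9}$$

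If $u$ is interior to $P$, then (1) forces $Av=\sigma u$. If both $u$ and $v$ are interior, then $|\sigma|$ is a classical singular value.

**Lemma 3.3.** *Let $t>0$. The values $\sigma\le-t$ of the triplets with $u\in\partial P$ form an $(m-2)$-thin set, which is empty if $m=1$. If $A$ is square of order $n\ge2$, then $\Sigma(A,P,Q)\cap(-\infty,-t]$ is $(n-2)$-thin.*

**Proof.** Take two triplets with $\sigma,\sigma'\le-t$. By (1),

$$\langle u,Av'\rangle\ge\sigma\langle v,v'\rangle,\qquad\langle u',Av\rangle\ge\sigma'\langle v,v'\rangle. \tag{10}$$

Adding these inequalities gives

$$\langle u-u',A(v-v')\rangle\le\tfrac12(\sigma+\sigma')\|v-v'\|^2\le-t\|v-v'\|^2.$$

Hence $\|v-v'\|\le(s_1/t)\|u-u'\|$, and (9) yields $|\sigma-\sigma'|\le C\|u-u'\|^2$. Lemma 3.2 and Corollary 2.2 prove the first statement. The same argument applies to the triplets with $v\in\partial Q$. The remaining triplets carry finitely many values. □

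### 3.3. The windows of a rectangular matrix

By transposition we may assume $m\le n$. The *windows* of a nonzero matrix $A$ of rank $r$ are the nonempty intervals in the following table.

| Window | Index $d$ |
|---|---|
| $W_k=(-s_k,-s_{k+1})$, $\ 1\le k\le r$ | $\min\{k,n-1\}-1$ |
| $W_+=(0,s_1)$ | $n-2+\max\{m-r-1,0\}$ |

Only finitely many points of $\Sigma(A,P,Q)$ lie outside the windows.

**Theorem 3.4.** *Let $A\in\mathbb M_{m,n}$ be nonzero, with $m\le n$ and $n\ge2$. Let $W$ be a window of index $d$.*

(a) *For all cones, $\Sigma(A,P,Q)\cap W$ is a countable union of $d$-thin sets. If $W$ is one of the $W_k$, then every compact subset of $\Sigma(A,P,Q)\cap W$ is $d$-thin.*

(b) *Every compact $d$-thin subset of $W$ is covered by finitely many sets $\Sigma(A,P,Q)$, provided we are not in the case $W=W_+$, $(m,n,r)=(3,3,1)$.*

(c) *In all cases, the largest Hausdorff dimension of $\Sigma(A,P,Q)\cap W$ is $\min\{1,d/2\}$. This set is null for all cones if $d\le2$. It contains an interval for some cones if $d\ge3$.*

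**Proof.** *Part* (a) *for $W_k$.* The $(k+1)$-th smallest eigenvalue of $E_A$ is at least $-s_{k+1}$. By (2) and Theorem 3.1(a), the set $\Sigma(A,P,Q)\cap W_k$ is $(k-1)$-thin. This suffices unless $k=m=n$, in which case we use Lemma 3.3.

*Part* (a) *for $W_+$.* Let $R$ be the range of $A^\top$ and let $N$ be its kernel. Write $u_N$ for the orthogonal projection of $u$ onto $N$. We divide the triplets with $\sigma>0$ into classes. In each class we find a parameter $\omega$, ranging over a $d$-rectifiable set, such that $(\omega,\sigma)$ leaves finitely many choices for $(u,v)$.

1. *$A^\top u=\sigma v$.* If $u$ is interior to $P$, then $\sigma$ is a classical singular value and we discard the triplet. Otherwise take $\omega=u$. It ranges over an $(m-2)$-rectifiable set, and $v=A^\top u/\sigma$.

In the other classes, $A^\top u=\sigma v+\kappa\nu$ with $\kappa>0$ and $(v,\nu)\in\mathcal N(Q)$.

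2. *Both $v$ and $\nu$ lie in $R$.* Then $(v,\nu)$ belongs to the set $\mathcal N(Q\cap R)$ formed inside $R$. Take $\omega=(v,\nu,u_N)$, of dimension $(r-2)+(m-r)=m-2$. The vector $u-u_N$ is a nonconstant affine function of $\kappa$ with prescribed norm. This leaves at most two values of $\kappa$.

3. *At least one of $v,\nu$ lies outside $R$.* Since $\sigma\ne0$, at most one $\kappa$ puts $\sigma v+\kappa\nu$ in $R$. Thus $(v,\nu,\sigma)$ determines $u-u_N$ and $\|u_N\|$. If $u_N=0$, take $\omega=(v,\nu)$, of dimension $n-2$. Otherwise take $\omega=(v,\nu,u_N/\|u_N\|)$, of dimension $(n-2)+(m-r-1)$.

All these dimensions are at most $d$. In each class, the relations used to recover $(u,v)$ from $(\omega,\sigma)$ do not involve the cones. They define a semialgebraic set with finite fibres. By $C^1$ cell decomposition [3, Chapter 7], such a set is a finite union of graphs of $C^1$ maps over $C^1$ submanifolds. It is therefore a countable union of graphs of Lipschitz maps.

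On each of these graphs, (9) gives

$$|\sigma-\sigma'|\le C\big(\|\omega-\omega'\|^2+|\sigma-\sigma'|^2\big).$$

On intervals of length $1/(2C)$, this implies $|\sigma-\sigma'|\le2C\|\omega-\omega'\|^2$. Corollary 2.2 completes the proof of (a).

*Part* (b) *for $W_k$.* Let $S\subset W_k$ be compact and $d$-thin, and put $\ell=d+1\le n-1$. Let $P$ be the span of the first $\ell$ left singular vectors of $A$, and put $B=\Pi_PA$. The matrix $E=-B^\top B$ has $\lambda_\ell=-s_\ell^2$ and $\lambda_n=0$. By Theorem 3.1(b), finitely many sets $\mathrm{Sp}(E,Q)$ cover $\{-\sigma^2:\sigma\in S\}$.

Let $v$ be a unit $Q$-eigenvector for $-\sigma^2$, where $\sigma<0$. Then $u=Bv/\sigma$ is a unit vector of $P$, and

$$Av-\sigma u\in P^\perp=P^*,\qquad A^\top u-\sigma v=|\sigma|^{-1}(Ev+\sigma^2v)\in Q^*.$$

Hence $\sigma\in\Sigma(A,P,Q)$.

*Part* (b) *for $W_+$.* Choose unit vectors $a,b$ with $A^\top a=s_1b$ and $Ab=s_1a$. Put $H=\mathbb Ra+N$. For $u\in H$ we have $\langle u,Av\rangle=s_1\langle a,u\rangle\langle b,v\rangle$. Substituting in (1), we find that for $P\subseteq H$ and $\alpha,\beta>0$,

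$$\alpha\in\Gamma(a,P),\quad\beta\in\Gamma(b,Q)\quad\Longrightarrow\quad s_1\alpha\beta\in\Sigma(A,P,Q). \tag{11}$$

Take $P=\mathbb R_+a$ and $\alpha=1$. By (∗), every compact $(n-2)$-thin subset of $W_+$ is covered by finitely many spectra. This proves (b) when $d=n-2$. It also proves (b) when $n\ge5$, by Proposition 1.2(c).

In the remaining cases, $\dim H\ge3$ and $n\in\{3,4\}$. Let $T_1,T_2\subset[0,1]$ be compact sets that are $1$-thin and $(n-2)$-thin, respectively. For $\sigma_0\in W_+$ and small $\varepsilon>0$, the sets

$$(\sigma_0/s_1)^{1/2}\exp\big(\varepsilon(T_i-\tfrac14)\big),\qquad i=1,2,$$

lie in $(0,1)$. By (∗) and (11), finitely many spectra cover

$$\sigma_0\exp\big(\varepsilon(T_1+T_2-\tfrac12)\big). \tag{12}$$

If $n=4$, Example 1.3(ii) makes (12) a neighbourhood of $\sigma_0$, and (b) follows by compactness. If $n=3$, we are in the excluded case.

*Part* (c). The upper bounds follow from (a) and Proposition 1.2. For the lower bounds, apply (b) to an affine copy of a set from Example 1.3(i) if $d\in\{1,2\}$, and to a compact interval if $d\ge3$. When finitely many closed sets cover an interval, one of them contains an interval. In the case excluded from (b), we have $d=2$, and Example 1.3(i) gives a set (12) of dimension $1$. □

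The positive window has the largest index. This identifies the matrices for which a Sard theorem holds.

**Corollary 3.5.** *Let $A$ be as in Theorem 3.4. The set $\Sigma(A,P,Q)$ is null for all cones if and only if $n\le3$, or $n=4$ and $\mathrm{rank}\,A\ge m-1$. For every other such matrix, it contains an interval for some cones.*

## 4. Prescribing the spectrum

Covering a set is easier than obtaining it exactly, since unwanted critical values must be excluded. Condition (c) of Theorem 2.1 makes this possible. Let $e$ be the last coordinate vector of $\mathbb R^n$.

**Lemma 4.1.** *Let $n\ge3$, and let $S$ be a nonempty compact $(n-2)$-thin set. Let $\gamma$ be smooth near $0$, with $\gamma(0)=1/2$ and $\gamma'(0)\ne0$. For all small $\varepsilon>0$ there is a pointed solid cone $K\in\mathcal C_n$ with $\Gamma(e,K)=\gamma(\varepsilon S)$. Every nonzero vector of $K$ makes an angle in $[\pi/4,\pi/2)$ with $e$.*

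**Proof.** Take $F:\mathbb R^{n-2}\to\mathbb R$ from Theorem 2.1(c), rescaled to be constant for $\|z\|\ge1$. Put $\rho=\gamma(\varepsilon F)^{-2}-1$. For small $\varepsilon$, we have $2<\rho<4$, the gradient of $\rho$ is $1$-Lipschitz, and $\rho$ has the same critical points as $F$. The set

$$C=\{x=(z,h)\in\mathbb R^{n-2}\times\mathbb R:\ \|x\|^2-\rho(z)\le0,\ h\ge1\}$$

is a convex body, defined by convex constraints that satisfy Slater's condition. Let $K$ be the cone generated by $C\times\{1\}$. The statement about angles holds because $\|x\|\ge1$ on $C$.

Let $v$ be the unit vector along $(x,1)$. The condition $e-\langle e,v\rangle v\in K^*$ reads

$$\langle x,y\rangle\le\|x\|^2\qquad\text{for all }y\in C. \tag{13}$$

By the Karush–Kuhn–Tucker theorem, (13) holds if and only if there are $\alpha,\beta\ge0$ with

$$z=\alpha\,(2z-\nabla\rho(z)),\qquad h=2\alpha h-\beta,$$

where each multiplier vanishes unless its constraint is active. The second equation gives $\alpha\ge1/2$, so $\|x\|^2=\rho(z)$.

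If $\beta>0$, then $h=1$ and $\|z\|>1$. Thus $\nabla\rho(z)=0$, whence $\alpha=1/2$ and $\beta=0$, a contradiction. So $\beta=0$, $\alpha=1/2$ and $\nabla\rho(z)=0$. It follows that

$$\langle e,v\rangle=(1+\rho(z))^{-1/2}=\gamma(\varepsilon F(z))\in\gamma(\varepsilon S).$$

Conversely, each element of $S$ is the value of $F$ at a critical point $z$ with $\|z\|\le1$. The point $x=(z,\sqrt{\rho(z)-\|z\|^2})$ then lies in $C$ and satisfies (13). □

**Theorem 4.2.** *Let $n\ge3$ and let $S\subset\mathbb R$ be nonempty and compact.*

(a) *$S=\mathrm{Sp}(E,K)$ for some symmetric $E$ of order $n$ and some $K\in\mathcal C_n$ if and only if $S$ is $(n-2)$-thin.*

(b) *If $S$ is $(n-2)$-thin, then $S=\Sigma(cI_n,P,Q)$ for some $c>0$, a revolution cone $P$ and a pointed solid cone $Q$.*

(c) *If $S\subset(-\infty,0)$, then $S=\Sigma(A,P,Q)$ for some $A\in\mathbb M_{n,n}$ and some cones if and only if $S$ is $(n-2)$-thin.*

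**Proof.** (a) Necessity is Theorem 3.1(a) with $k=n-1$. For sufficiency, use Lemma 4.1 with $\gamma(t)=(1/4+t)^{1/2}$. Since $\langle e,v\rangle>0$ on $K\setminus\{0\}$, the set $\mathrm{Sp}(ee^\top,K)$ consists of the squares of the elements of $\Gamma(e,K)$. So it equals $1/4+\varepsilon S$. Take $E=\varepsilon^{-1}(ee^\top-I_n/4)$.

(b) Put $\alpha=\pi/6$. Let $Q$ be the cone of Lemma 4.1 for $\gamma(t)=\cos(\arccos t-\alpha)$. Let $P$ be the revolution cone with axis $e$ and half-angle $\alpha$. We compute $\Sigma(I_n,P,Q)$.

Write a unit vector of $Q$ as $v=\cos\phi\,e+\sin\phi\,w$, where $w\perp e$, $\|w\|=1$ and $\phi\in[\pi/4,\pi/2)$. Suppose that $(u,\sigma)$ satisfies the first condition in (1). Since $\pm v\notin P$, the vector $u$ is not interior to $P$. Thus $u=\cos\alpha\,e+\sin\alpha\,w'$ for a unit vector $w'\perp e$, and

$$v-\sigma u=\kappa(\sin\alpha\,e-\cos\alpha\,w'),\qquad\kappa\ge0.$$

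Hence $w'=\pm w$ and $\kappa=\sin(\alpha\mp\phi)$. As $\phi>\alpha$, only $w'=-w$ is possible. This choice does satisfy the first condition, with $\sigma=\cos(\phi+\alpha)$. For it,

$$u-\sigma v=\frac{\sin(\phi+\alpha)}{\sin\phi}\,\big(e-\langle e,v\rangle v\big). \tag{14}$$

So the second condition in (1) holds exactly when $e-\langle e,v\rangle v\in Q^*$. Therefore

$$\Sigma(I_n,P,Q)=\{\cos(\phi+\alpha):\cos\phi\in\Gamma(e,Q)\}=\varepsilon S.$$

Take $c=1/\varepsilon$.

(c) Combine (b) with Lemma 3.3. □

**Corollary 4.3.** *Every nonempty compact subset of $\mathbb R$ equals $\Sigma(A,P,Q)$ for some $A\in\mathbb M_{m,n}$ and some cones if and only if $\min\{m,n\}\ge5$.*

**Proof.** Assume $m\le n$. If $m\ge5$, every compact set is $(m-2)$-thin. Apply Theorem 4.2(b) in order $m$, append zero columns to the matrix, and replace $Q$ by $Q\times\{0\}$.

If $m\le4$, we show that $[-1,0]$ does not occur. The negative values carried by triplets with $u\in\partial P$ form a null set, by Lemma 3.3. For two triplets with negative values and with $u,u'$ interior to $P$, we have $Av'=\sigma'u'$. Then (10) gives

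$$\langle u,u'\rangle\le\sigma/\sigma'.$$

Suppose that such values tend to $0$. Along a subsequence, the vectors $u_i$ converge and $\sigma_{i+1}/\sigma_i\le1/2$. This contradicts the last inequality. Hence $\Sigma(A,P,Q)\cap(-\eta,0)$ is null for some $\eta>0$. □

## 5. Applications

### 5.1. Cone-constrained PCA

Consider the problem of maximizing $\|Av\|$ over $Q\cap\mathbb S_n$, where $A$ is a data matrix with $n\ge5$ columns. Nonnegative PCA is the case $Q=\mathbb R^n_+$. A number $\omega\ge0$ is a stationary value of this problem exactly when $-\omega^2\in\mathrm{Sp}(-A^\top A,Q)$. Let $s_1\ge\dots\ge s_n$ be the square roots of the eigenvalues of $A^\top A$. Theorem 3.1 with $k=1,2,3,4$ gives the following.

**Corollary 5.1.** *For every $Q\in\mathcal C_n$:*

* *at most two stationary values exceed $s_2$;*
* *those exceeding $s_3$ form a set of Hausdorff dimension at most $1/2$;*
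* *those exceeding $s_4$ form a null set.*

*If $s_4>s_5$, there is a cone whose stationary values include a subinterval of $(s_5,s_4)$.*

These bounds do not depend on the number of data points or on the dimension.

### 5.2. Critical angles

The critical angles between $P,Q\in\mathcal C_n$ are the numbers $\arccos\sigma$ with $\sigma\in\Sigma(I_n,P,Q)$, cf. [12]. The choice $P=Q$ gives the critical angles of a single cone [5].

**Corollary 5.2.** *For $n\le4$, the critical angles between any two cones in $\mathcal C_n$ form a null set. For $n\ge5$, there is a pointed solid cone in $\mathbb R^n$ whose critical angles include an interval.*

**Proof.** The first statement is trivial for $n=1$, and otherwise follows from Corollary 3.5.

For the second, take $S=[0,1]$ in Lemma 4.1, and let $C$ be the body built there. Let $\widetilde K$ be the cone generated by $\mathrm{conv}(C\cup-C)\times\{1\}$. Consider a point $x=(z,h)$ from the last paragraph of that proof, so that $\|z\|\le1$ and (13) holds. For $y=(z',h')\in C$ we have $\|z'\|\le\sqrt3$ and $hh'>0$. Hence $-\langle x,y\rangle\le\sqrt3<\|x\|^2$, and (13) holds on all of $\mathrm{conv}(C\cup-C)$.

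Let $v$ and $u$ be the unit vectors along $(x,1)$ and $(-x,1)$, and put $\cos\phi=\langle e,v\rangle$. Identity (14), with $\alpha=\phi$, shows that $u-\cos(2\phi)v\in\widetilde K^*$. By symmetry, $v-\cos(2\phi)u\in\widetilde K^*$. Thus $2\phi$ is a critical angle of $\widetilde K$ whenever $\cos\phi\in\gamma([0,\varepsilon])$. □
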